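\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Minimax Rate of Entropy Estimation Has Many Phase Transitions in the H\"older Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two minimax rates are known for estimating differential entropy over an $s$-H\"older ball on the $d$-dimensional torus: $n^{-4s/(4s+d)}+n^{-1/2}$ for small radii and, up to logarithmic factors, $n^{-s/(s+d)}+n^{-1/2}$ for large radii. We identify the exact radius at which the second rate begins. For $s\le2$ the first rate holds at every smaller radius. For every $s>2$ and all large $d$, it does not. For $2<s<4$ we determine the rate, up to logarithmic factors, at all but finitely many radii. In high dimension there are exactly seven phases, indexed by the smallest rank that the Hessian of a density in the ball can have at a zero. As $s$ and $d$ grow, arbitrarily many phases occur, with explicit exponents and on explicit ranges of radii.
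\end{abstract}

\section{Introduction}

Estimates of differential entropy underlie many procedures in machine learning and statistics, including most estimates of mutual information between continuous variables. Their accuracy depends on the smoothness of the density and on its behavior where it is small. In this paper we study how the radius of a smoothness class limits that behavior, and hence the attainable rate.

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$ on the torus $\bT^d=\bR^d/\mathbb Z^d$, and let $H(f)=-\int f\ln f$. Write $\cF(L)$ for the set of densities whose H\"older seminorm satisfies $[f]_s\le L$ (Appendix~\ref{app.def}). The minimax risk is
\[
R_n(L)=\inf_{\hat H}\sup_{f\in\cF(L)}\big(\mathbb E_f(\hat H-H(f))^2\big)^{1/2}.
\]

If the densities in $\cF(L)$ are uniformly bounded below, as they are for small $L$, then entropy is a smooth functional. The theory of such functionals \cite{BM,KP,RLTV} gives (see \cite[Remark 1]{JGH})
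\begin{equation}\label{eq.smooth}
R_n(L)\asymp n^{-\rho_*},\qquad \rho_*=\frac{4s}{4s+d}\wedge\frac12 .
\end{equation}
By monotonicity, the lower bound in \eqref{eq.smooth} holds for every $L>0$.

For sufficiently large $L$, Han, Jiao, Weissman and Wu \cite{HJWW} proved the lower bound $n^{-s/(s+d)}$ up to a logarithmic factor, for every $s>0$. Jiao, Gao and Han \cite{JGH} showed that for $s\le2$ the Kozachenko--Leonenko estimator attains $n^{-s/(s+d)}\ln n+n^{-1/2}$. They also observed that, because of \eqref{eq.smooth}, some condition on $L$ is needed in the lower bound. These results leave open which condition is needed, and what happens between the two regimes. Other analyses of densities that approach zero, such as \cite{BSY,DF}, impose assumptions on the low-density region and do not address this question.

\subsection{Main Contribution}

Write $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. Call a zero of $f$ \emph{flat} if all derivatives of order at most $r$ vanish there. Define
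\[
L_0=\min\{[f]_s:\ f\text{ is a density with a flat zero}\},
\]
and, for $s>2$ and $1\le c\le d$,
\[
L_c=\min\{[f]_s:\ f\text{ is a density with a zero at which }\operatorname{rank}\nabla^2f\le c\}.
\]
By compactness, these minima are attained and positive. For $2<s<4$, nonnegativity implies that a zero is flat exactly when the Hessian vanishes there. Put
\[
\rho_0=\frac{s}{s+d},\qquad \rho_1=\frac{3s}{3s+2d-2},\qquad \rho_c=\frac{s(1+c/2)}{2s+d-2}\quad(c\ge2).
\]
The symbols $\lessapprox$, $\gtrapprox$ and $\approx$ hide constants and powers of $\ln n$.

\begin{theorem}\label{thm.main}
Let $2<s<4$ and $d\ge1$. Then $L_d<L_{d-1}<\dots<L_1<L_0$. With $L_{-1}=\infty$,
\[
R_n(L)\approx n^{-\rho_c}+n^{-\rho_*}\qquad\text{for } L_c<L<L_{c-1},\quad 0\le c\le d,
\]
and $R_n(L)\approx n^{-\rho_*}$ for $0<L<L_d$.
\end{theorem}

If $d>12s+16$, then $\rho_0<\rho_1<\dots<\rho_5<\rho_*<\rho_6$, so there are exactly seven phases. For $s=3$ and $d=60$ the exponents are as follows.
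\[
\begin{array}{c|ccccccc}
L&(0,L_5)&(L_5,L_4)&(L_4,L_3)&(L_3,L_2)&(L_2,L_1)&(L_1,L_0)&(L_0,\infty)\\\hline
\text{exponent}&1/6&21/128&9/64&15/128&3/32&9/127&1/21
\end{array}
\]
For $s=3$ a third phase appears already at $d=6$, where the exponents are $1/2$, $9/19$ and $1/3$.

The next result covers every smoothness $s<d$. It shows how far the condition on the radius in the lower bound of \cite{HJWW}, stated as Theorem 2 in \cite{JGH}, can be relaxed.

\begin{theorem}\label{thm.threshold}
Let $0<s<d$.
\begin{enumerate}
\item[(i)] If $L>L_0$, then $R_n(L)\approx n^{-\rho_0}$.
\item[(ii)] If $0<L<L_0$, then $R_n(L)\lesssim n^{-\rho_0-\epsilon}$ for some $\epsilon=\epsilon(s,d)>0$. If also $s\le2$, then \eqref{eq.smooth} holds.
\item[(iii)] If $s>2$ and $d>1+3s/2$, then $\rho_1<\rho_*$, and there is $L'<L_0$ such that $R_n(L)\gtrapprox n^{-\rho_1}$ for all $L>L'$. Thus neither known rate is correct on $(L',L_0)$.
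\end{enumerate}
\end{theorem}

\begin{remark}
For $s\le2$, the near-optimality of the Kozachenko--Leonenko estimator proved in \cite{JGH} therefore holds for every $L>L_0$. For $s\le1$ the threshold is $L_0=1/\int_{[-1/2,1/2]^d}\|x\|^sdx$, because $\dist(x,\mathbb Z^d)^s$ is the largest periodic function of seminorm one that vanishes at the origin.
\end{remark}

With more smoothness, zeros of higher order create further phases.

\begin{theorem}\label{thm.many}
For every integer $m\ge1$ there is a constant $A_m$ with the following property. If $A_m\ln(d+1)\le s\le d/2$ and
\[
(2\pi)^s\big(m^2+\tfrac13\big)^{s/2}\le L\le(2\pi)^s\big(m^2+\tfrac23\big)^{s/2},
\]
then
\[
R_n(L)\approx n^{-\sigma_m},\qquad \sigma_m=\frac{(2m+1)s}{(2m+1)s+2m(d-1)} .
\]
In particular, for $d=\lceil2s\rceil$ the number of distinct minimax exponents tends to infinity with $s$.
\end{theorem}

Two aspects of these results deserve comment.
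\begin{itemize}
\item A fixed radius usually affects only the constant in a minimax rate. Here it decides which singularities a density can have, and each kind of singularity has its own rate. The hardest densities in the new phases vanish along submanifolds. To our knowledge, neither these phases nor their exponents have been identified before.
\item To show that a phase exists, one must exclude worse singularities from an entire ball. For Theorem~\ref{thm.main} we use an exchange of one coordinate, which separates the radii $L_c$ without computing them. For Theorem~\ref{thm.many} we reduce to trigonometric polynomials and use the semicontinuity theorem of Demailly and Koll\'ar \cite{DK}.
\end{itemize}

The statistical arguments adapt established methods. The lower bound uses priors with matching moments \cite{LNS,CL,WY,HJWW}. One upper bound uses Kullback--Leibler covers, as in \cite{YB}. The other expands the functional around a pilot estimator \cite{BM,KP}, whose error is smaller where the density is small, as in \cite{PR}.

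Sections~\ref{sec.main}--\ref{sec.many} prove the three theorems, and Section~\ref{sec.future} lists open questions. The estimators and the analytic lemmas are treated in the appendices.

\subsection{Notations}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants may depend on $s,d,L$, but not on $n$ or on the unknown density. The sample size is always assumed large. Lebesgue measure is $\lambda$, the Euclidean or operator norm is $\|\cdot\|$, and $e_i$ is the $i$-th coordinate vector. We write $a\wedge b$ for the minimum and $a\vee b$ for the maximum.

\section{Proof of Theorem~\ref{thm.main}}\label{sec.main}

We first separate the critical radii, and then prove the lower and upper bounds. We need two lemmas about H\"older functions, both proved in Appendix~\ref{app.lemmas}.

\begin{lemma}\label{lem.oned}
Let $s>2$ and $\kappa=\max\{\int_0^1u:\ u\text{ is $1$-periodic},\ u(0)=0,\ [u]_s\le1\}$. Every maximizer satisfies $u\ge0$, $u'(0)=0$ and $u''(0)>0$.
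\end{lemma}

\begin{lemma}\label{lem.cut}
Let $F\ge0$ be periodic with $[F]_s<\infty$. Let $P\ge0$ be a polynomial with $D^j(F-P)(0)=0$ for $0\le j\le r$, and assume that $\deg P\le r$ or $\alpha<1$. Then there are periodic functions $F_\epsilon\ge0$, each equal to $P$ near the origin, such that $F_\epsilon\to F$ uniformly and $\limsup[F_\epsilon]_s\le[F]_s$ as $\epsilon\to0$.
\end{lemma}

\subsection{The critical radii are distinct}\label{sec.exchange}

This step holds for every $s>2$. Fix $0\le c<d$, and let $f$ attain $L_c$ with the relevant zero at the origin. Then $F=f/L_c$ has $[F]_s=1$ and $\int F=1/L_c$. With a maximizer $u$ from Lemma~\ref{lem.oned}, define
\begin{equation}\label{eq.exchange}
F_i(x)=F(x-x_ie_i)+u(x_i),\qquad 1\le i\le d .
\end{equation}
This function is nonnegative and vanishes at the origin, where its Hessian has rank at most $c+1$.

Split unit vectors $v_1,\dots,v_r$ into their parts $v_j'$ orthogonal to $e_i$ and $v_j''$ along $e_i$. Since $r\ge2$,
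\[
\big|(D^rF_i(x)-D^rF_i(y))[v_1,\dots,v_r]\big|\le\|x-y\|^\alpha\big(\|v_1'\|\|v_2'\|+\|v_1''\|\|v_2''\|\big)\le\|x-y\|^\alpha .
\]
Hence $[F_i]_s\le1$. For every $x$ with $x_i=0$, the definition of $\kappa$ gives
\begin{equation}\label{eq.line}
\int_0^1\big(F(x+te_i)-F(x)\big)\,dt\le\kappa .
\end{equation}
Integrating over such $x$ yields $\int F\le\int F_i$.

Suppose that equality held for every $i$. By continuity, \eqref{eq.line} would be an equality on every line parallel to an axis. Lemma~\ref{lem.oned} would then give $\partial_iF=0$ and $\partial_i^2F>0$ on the whole hyperplane $\{x_i=0\}$. So $\nabla^2F(0)$ would be diagonal with positive diagonal entries, contradicting $c<d$. Therefore
\begin{equation}\label{eq.strict}
\int F_i>1/L_c\quad\text{for some }i,
\end{equation}
and the density $F_i/\int F_i$ shows that $L_{c+1}<L_c$.

\subsection{Lower bound}

The following lemma supplies the new lower bounds in all three theorems.

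\begin{lemma}\label{lem.lower}
Let $f_0$ be a density with $[f_0]_s<L$. Suppose that $f_0\asymp\dist(\cdot,Z)^{2m}$ near some point of a smooth submanifold $Z$ of codimension $c$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $c=0$, meaning that $f_0$ vanishes on an open set, and $\rho=\rho_0$;
\item[(b)] $c=1$, $2\le2m\le s$, and $\rho=\sigma_m$ (note that $\sigma_1=\rho_1$);
\item[(c)] $c\ge2$, $m=1$, $s>2$, and $\rho=\rho_c$.
\end{enumerate}
If $\rho<1/2$, then $R_n(L)\gtrapprox n^{-\rho}$.
\end{lemma}

\noindent\emph{Proof.} Put $\gamma=c/(2m)$. Let $\Theta=s(1+\gamma)+d-c$ in cases (a) and (b), and $\Theta=2s+d-2$ in case (c). Then $\rho=s(1+\gamma)/\Theta$, and in each case $\rho<1/2$ implies $d>2s\gamma$. Set
\[
K=\lceil\ln n\rceil,\qquad h=n^{-1/\Theta},\qquad\delta=h^sK^{-5}.
\]

\emph{The family.} Choose $N\asymp h^{c-d}$ disjoint balls $B(x_j^+,h)$ centered on $Z$ near the given point. Choose $N$ further disjoint balls $B(x_j^-,h)$ in $\{f_0>1/2\}$. Fix a smooth $\psi$ with $\mathbf 1_{B(0,1/2)}\le\psi\le\mathbf 1_{B(0,1)}$, and let
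\[
b_j^\pm(x)=\delta\,\psi\Big(\frac{x-x_j^\pm}{h}\Big),\qquad f_\theta=f_0+\sum_{j=1}^N\theta_j(b_j^+-b_j^-),\qquad\theta\in[1,1+K^2]^N .
\]
Each $f_\theta$ is a density, and $[f_\theta-f_0]_s\lesssim K^2\delta h^{-s}\to0$. So $f_\theta\in\cF(L)$.

\emph{The priors.} Let $\xi+K$ be Binomial$(2K,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $1+\xi^2$ given that $\xi$ is even and odd, respectively. We compare the priors $\nu_0^{\otimes N}$ and $\nu_1^{\otimes N}$. Integration against $\nu=\nu_0-\nu_1$ is a finite difference of order $2K$ in $\xi$, so $\nu$ annihilates polynomials of degree less than $K$. By partial fractions,
\[
p(t):=\int\frac{\nu(d\theta)}{\theta+t}=\frac{2\cdot4^{-K}(2K)!}{\prod_{i=0}^K(1+t+i^2)},\qquad t\ge0 .
\]
Thus $p>0$, and $p(t)\gtrsim4^{-K}\binom{2K}{K}\gtrsim K^{-1/2}$ for $t\le2$. The function $\Phi(t)=\int(\theta+t)\ln(\theta+t)\,\nu(d\theta)$ satisfies $\Phi''=p$, and both $\Phi$ and $\Phi'$ vanish at infinity. Hence $\Phi(t)=\int_t^\infty(v-t)p(v)\,dv$ is nonnegative, and $\Phi(t)\gtrsim K^{-1/2}$ for $t\le1$.

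\emph{The entropies are separated.} Consider the difference between the two prior means of $-H(f_\theta)$. The ball around $x_j^+$ contributes
\[
\int_{\{b_j^+>0\}} b_j^+\,\Phi(f_0/b_j^+)\gtrsim K^{-1/2}\delta\,\lambda\big(B(x_j^+,h/2)\cap\{f_0\le\delta\}\big)\gtrsim K^{-1/2}\delta^{1+\gamma}h^{d-c}.
\]
Here we used $\delta^{1/(2m)}\le h$ when $c\ge1$. By Taylor's formula and moment matching, the balls around the $x_j^-$ contribute $O((CK^2\delta)^K)$ in total, which is negligible. So the means differ by some $\Delta\gtrsim K^{-1/2}\delta^{1+\gamma}\approx n^{-\rho}$.

Under either prior, $H(f_\theta)$ is a constant plus $N$ independent terms, each with range $O(K^3\delta h^d)$. Its standard deviation is $O(K^3\delta h^{(d+c)/2})$. This is $o(\Delta)$ because $d>2s\gamma$.

\emph{The samples are indistinguishable.} Observe a Poisson process of intensity $2nf_\theta$. It contains $n$ i.i.d.\ observations with probability tending to one. Its restrictions to the $N$ pairs of balls are independent, and its law elsewhere does not depend on $\theta$.

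On the $j$-th pair, let $\Lambda_t$ be the likelihood ratio of $\theta_j=t$ to $\theta_j=1$. Under $\theta_j=1$ we have $\mathbb E\Lambda_t\Lambda_{t'}=\exp(I(t-1)(t'-1))$, where
\[
I=2n\int\frac{(b_j^+-b_j^-)^2}{f_0+b_j^+-b_j^-}\lesssim n\delta^2\int_{B(x_j^+,h)}\frac1{f_0+\delta}.
\]
The last integral is $O(\delta^{\gamma-1}h^{d-c})$ in cases (a) and (b), and $O(Kh^{d-2})$ in case (c). So $I\lesssim K^{-5}$, and
\[
\mathbb E\Big(\int\Lambda_t\,\nu(dt)\Big)^2=\sum_{k\ge K}\frac{I^k}{k!}\Big(\int(t-1)^k\nu(dt)\Big)^2\le\sum_{k\ge K}\frac{(IK^4)^k}{k!}\le\frac e{K!}.
\]
The two mixtures are therefore within total variation distance $N\sqrt{e/K!}\to0$. An estimator with risk $o(\Delta)$ would distinguish them with vanishing error. Hence $R_n(L)\gtrsim\Delta$. \hfill$\square$

\medskip
Now let $2<s<4$ and $L>L_c$, and let $f$ attain $L_c$ with its zero at the origin. By Section~\ref{sec.exchange}, the Hessian there has rank exactly $c$. In suitable linear coordinates $(y,z)\in\bR^c\times\bR^{d-c}$, the quadratic Taylor term of $f$ is $\|y\|^2$. If $s>3$, nonnegativity forces the cubic term to vanish on $\{y=0\}$, so it equals $2\sum_iy_iq_i(y,z)$ for some quadratic forms $q_i$. If $s\le3$, put $q_i=0$.

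Apply Lemma~\ref{lem.cut} with $P=\sum_{i\le c}(y_i+q_i)^2$ and normalize. This gives a density $f_0$ with $[f_0]_s<L$ that is proportional to $P$ near the origin. There $P\asymp\dist(\cdot,Z)^2$, where $Z=\{y+q=0\}$ is smooth of codimension $c$. Lemma~\ref{lem.lower} and \eqref{eq.smooth} give $R_n(L)\gtrapprox n^{-\rho_c}+n^{-\rho_*}$. When $\rho_c\ge1/2$, \eqref{eq.smooth} alone suffices.

\subsection{Upper bound}

Suppose that the Hessian has rank at least $c\ge1$ at every zero of every $f\in\cF(L)$. We claim that
\begin{equation}\label{eq.sublevel}
\lambda(Q\cap\{f\le a\})\lesssim a^{c/2}\ell^{d-c}
\end{equation}
for all $f\in\cF(L)$, all $a>0$ and all cubes $Q$ of side $\ell\le1$ parallel to the axes.

A positive semidefinite matrix of rank at least $c$ has a positive definite principal $c\times c$ submatrix. So the compact set $\cF(L)\times\bT^d$ is covered by finitely many sets $\mathcal U\times B$, with $B$ a ball, on each of which $f$ is either uniformly positive or uniformly strongly convex in $c$ fixed coordinates. In the second case, since $f\ge0$, the corresponding $c$-dimensional slices of $B\cap\{f\le a\}$ have diameter $O(\sqrt a)$. Fubini's theorem gives \eqref{eq.sublevel} for small $a$. For $a\gtrsim1$ the claim is trivial.

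The next two lemmas are proved in Appendix~\ref{app.upper}.

\begin{lemma}\label{lem.cover}
For all $s,d,L$, we have $R_n(L)\lessapprox n^{-\rho_0}+n^{-1/2}$. Suppose further that $s>2$, that $L<L_0$, and that $\lambda\{f\le a\}\lesssim a^\gamma$ on $\cF(L)$ for some $\gamma\in[1/s,1/2]$. Then
\[
R_n(L)\lessapprox n^{-\frac{s(1+\gamma)}{s(1+\gamma)+D}}+n^{-1/2},\qquad D=(d-1)\vee\frac{d(1+\gamma)}2 .
\]
When $s>2$ and $L<L_0$, the value $\gamma=1/r$ is always admissible.
\end{lemma}

\begin{lemma}\label{lem.rank}
Let $2<s<4$ and $2\le c\le6$. If \eqref{eq.sublevel} holds, then $R_n(L)\lessapprox n^{-\rho_c}+n^{-\rho_*}$.
\end{lemma}

The first claim of Lemma~\ref{lem.cover} settles $c=0$. If $c\ge1$ and $L<L_{c-1}$, then \eqref{eq.sublevel} holds. For $c=1$, use Lemma~\ref{lem.cover} with $\gamma=1/2$. Its first exponent equals $\rho_1$ if $d\ge4$ and exceeds $1/2$ if $d\le3$. For $c\ge2$, use Lemma~\ref{lem.rank} with $c\wedge6$, noting that $\rho_6>\rho_*$. For $L<L_d$, compactness gives a uniform positive lower bound on the densities, and \eqref{eq.smooth} applies. This proves Theorem~\ref{thm.main}.

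\section{Proof of Theorem~\ref{thm.threshold}}

(i) Apply Lemma~\ref{lem.cut} with $P=0$ to a density attaining $L_0$, and normalize. We obtain a density of seminorm less than $L$ that vanishes on an open set. Lemma~\ref{lem.lower}(a) and Lemma~\ref{lem.cover} give the claim.

(ii) If $s\le2$, every zero of a density is flat. So the densities in $\cF(L)$ are uniformly bounded below and \eqref{eq.smooth} holds, with $\rho_*>\rho_0$. If $s>2$, use Lemma~\ref{lem.cover} with $\gamma=1/r$. Both of its exponents exceed $\rho_0$, because $D<d$ and $s<d$.

(iii) The inequality $\rho_1<\rho_*$ is a direct computation. Take $c=0$ and $i$ as in \eqref{eq.strict}, and put $L'=1/\int F_i<L_0$. In \eqref{eq.exchange}, replace $F$ by the function $F_\epsilon$ of Lemma~\ref{lem.cut} with $P=0$, and normalize. For $L>L'$ and small $\epsilon$, the resulting density has seminorm less than $L$. Near the origin it is proportional to $u(x_i)\asymp x_i^2$. Lemma~\ref{lem.lower}(b) with $m=1$ completes the proof.

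\section{Proof of Theorem~\ref{thm.many}}\label{sec.many}

Fix $m$, and put $q=m^2+1$ and $M=8qm^2$. By taking $A_m$ large, we may assume that $s$ and $d$ exceed any given function of $m$.

For the lower bound, let $f_0$ be the density proportional to $\sin^{2m}(\pi x_1)$. It is a trigonometric polynomial of degree $m$ whose Fourier coefficients have modulus at most one. Thus $[f_0]_s\le4m(2\pi m)^s<L$. Since $d\ge2s$, we have $\sigma_m<1/2$, and Lemma~\ref{lem.lower}(b) applies.

For the upper bound, we show that the sublevel sets of every density in the ball are, up to a constant, no larger than those of $f_0$. The following lemmas are proved in Appendix~\ref{app.lemmas}. Their constants depend on $m$ only, and $\|\cdot\|_{C^M}$ is the largest supremum norm of a partial derivative of order at most $M$.

\begin{lemma}\label{lem.fourier}
Let $d\ge q$ and $s\ge M+q+1$, and let $T=\sum_{\|k\|\le m}\hat f(k)e^{2\pi ik\cdot x}$. Then
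\[
\|f-T\|_{C^M}\le C_m\,d^q\,[f]_s\,(2\pi\sqrt q)^{-s}.
\]
\end{lemma}

\begin{lemma}\label{lem.stable}
There is $\eta_m>0$ with the following property. Let $T$ be a real trigonometric polynomial on $\bT^q$ with frequencies $\|k\|\le m$ and $\|T\|_\infty=1$, and let $\|F-T\|_{C^M}\le\eta_m$. Then the derivatives of $F$ of orders $0,\dots,M$ have no common zero, and $\lambda\{|F|\le a\}\le C_ma^{1/(2m)}$ for all $a>0$.
\end{lemma}

Let $f\in\cF(L)$, with $T$ as in Lemma~\ref{lem.fourier}. If $A_m$ is large enough, then
\[
\|f-T\|_{C^M}\le C_md^q\Big(1-\frac1{3q}\Big)^{s/2}\le\eta_m(4d)^{-q}.
\]
Fix $x\in\bT^d$, and let $V_i$ be the operator that sets the $i$-th argument of a function to $x_i$. Every frequency of $T$ has fewer than $q$ nonzero entries, so any product of $q$ distinct operators $I-V_i$ annihilates $T$. Expanding $\prod_i(V_i+(I-V_i))T$ therefore writes each value of $T$ as a signed sum of at most $(4d)^q$ values, taken at points that differ from $x$ in fewer than $q$ coordinates.

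Since $\int T=1$, it follows that $x$ lies on a $q$-dimensional coordinate slice on which $\sup|T|\ge(4d)^{-q}$. On such a slice, Lemma~\ref{lem.stable} applies to $f$ divided by this supremum. Hence $x$ is not a flat zero, and so $L<L_0$. These slices cover the torus and have at most $\binom dq$ directions, so Fubini's theorem gives $\lambda\{f\le a\}\lesssim a^{1/(2m)}$. Lemma~\ref{lem.cover}, with $\gamma=1/(2m)$ and $D=d-1$, yields $R_n(L)\lessapprox n^{-\sigma_m}$.

\section{Future directions}\label{sec.future}

We have not determined the logarithmic factors in the new phases, or the rates at the transition radii themselves. It would also be interesting to find the rate when $L$ approaches a transition radius as $n$ grows.

For $s\ge4$ our description is partial. Theorem~\ref{thm.many} suggests that for large $s$ the exponent $\sigma_m$ persists until $L^{1/s}$ is close to $2\pi(m+1)$. This would follow from a version of Lemma~\ref{lem.stable} for frequencies $\|k\|<m+1$.

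Our estimators use $s$ and $L$ and are not designed to be computed efficiently. We do not know whether a procedure as simple as the nearest neighbor estimator can attain the intermediate rates.

\appendix

\section{Definition of H\"older Ball}\label{app.def}

We use the periodic H\"older ball of \cite{JGH}. Functions on $\bT^d$ are identified with $\mathbb Z^d$-periodic functions on $\bR^d$. For $f\in C^r$ and $s=r+\alpha$,
\[
[f]_s=\sup_{x\ne y}\frac{\|D^rf(x)-D^rf(y)\|}{\|x-y\|^\alpha},\qquad \cF(L)=\Big\{f\ge0:\ \int_{\bT^d}f=1,\ [f]_s\le L\Big\}.
\]
The numerator is the operator norm of a multilinear form. Derivatives of periodic functions have mean zero, so $\cF(L)$ is bounded in $C^r$. By the Arzel\`a--Ascoli theorem it is compact in $C^r$.

\section{Upper bounds}\label{app.upper}

\subsection{Proof of Lemma~\ref{lem.cover}}

\emph{Reduction to a cover.} Let $\cG$ be a finite family of positive functions. Suppose that each $f\in\cF(L)$ has some $G\in\cG$ with $f\le G\lesssim1$ and $\int(f-G)^2/G\le\varepsilon$. We claim that
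\begin{equation}\label{eq.cover}
R_n(L)\lesssim\varepsilon+n^{-1}\ln|\cG|+n^{-1/2}.
\end{equation}
Let $g$ range over the normalized functions $G/\int G$, and set
\[
\hat H=-\max_g\frac1n\sum_i\ln g(X_i)=-\frac1n\sum_i\ln f(X_i)-Y,\qquad Y=\max_g\frac1n\sum_i\ln\frac gf(X_i).
\]
The first term on the right estimates $H(f)$ with variance $O(1/n)$. Markov's inequality and a union bound give $\mathbb P(nY>\ln|\cG|+t)\le e^{-t}$. In the other direction, $-Y\le n^{-1}\sum_i\ln(f/g)(X_i)$ for the $g$ associated with $f$. This average has variance $O(1/n)$, since $f\lesssim g$. Its mean is nonnegative and equals
\[
\int f\ln\frac fG+\ln\int G\le\int f\Big(\frac fG-1\Big)+\int G-1=\int\frac{(f-G)^2}G .
\]
This proves \eqref{eq.cover}.

Let $h$ be dyadic and $\delta=h^s$. On a dyadic cube of side $\ell\ge h$, take the Taylor polynomial of $f$ of degree $r$, round its coefficients to multiples of $\delta$, and add $C\ell^s$. This gives a polynomial $G$ with $f+\delta\le G\le f+C'\ell^s$ on the cube. Dyadic partitions with at most $N$ cubes thus produce a family with $\ln|\cG|\lesssim N\ln(1/h)$. The uniform partition has $N=h^{-d}$ and $\varepsilon\lesssim\delta$. Taking $h\asymp n^{-1/(s+d)}$ proves the first claim.

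\emph{Zeros that are not flat.} Let $s>2$ and $L<L_0$. At a zero of $f\in\cF(L)$, the first nonzero Taylor term is a nonnegative form of some degree $j\in[2,r]$. It is positive on some basis $v_1,\dots,v_d$. So $\cF(L)\times\bT^d$ is covered by finitely many sets $\mathcal U\times B$, with $B$ a ball, on each of which either $f\gtrsim1$, or $\partial_{v_i}^jf\gtrsim1$ for all $i$ with a fixed $j$ and a fixed basis.

Recall van der Corput's sublevel estimate \cite{CCW}: on an interval where $|\phi^{(j)}|\ge b>0$,
\begin{equation}\label{eq.vdc}
\lambda\{|\phi|\le a\}\le C_j(a/b)^{1/j}.
\end{equation}
It gives $\lambda\{f\le a\}\lesssim a^{1/r}$, which is the last claim of the lemma. Moreover, in the second case Rolle's theorem shows that $f$ has at most $r$ monotone pieces on each segment of $B$ parallel to $v_i$. Integrating along these segments gives
\begin{equation}\label{eq.bv}
\int\|\nabla\ln(f+\delta)\|\lesssim\ln(1/\delta).
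\end{equation}

\emph{An adaptive partition.} Put $a(\ell)=\delta(\ell/h)^{2s/(1-\gamma)}$, so that $a(\ell)\ge\ell^s$ for $\ell\ge h$. Starting from the unit cube, split a cube $Q$ of side $\ell$ whenever $\inf_Qf+\delta<a(\ell)$. No cube of side $h$ is split. On a final cube,
\[
\ell^{2s}=\delta^{1+\gamma}a(\ell)^{1-\gamma}\le\delta^{1+\gamma}(f+\delta)^{1-\gamma}.
\]
Hence $\varepsilon\lesssim\delta^{1+\gamma}\sup_f\int(f+\delta)^{-\gamma}\lesssim\delta^{1+\gamma}\ln(1/\delta)$.

We next count the split cubes of side $\ell$. Let $A$ be a large constant. By the sublevel bound, $O(\ell^{-d}a(\ell)^\gamma)$ of them have $\sup_Qf\le Aa(\ell)$. On any other split cube, $f$ oscillates by at least $S/2$, where $S=\sup_Qf$. Its Taylor polynomial $P$ satisfies $|f-P|+\ell\|\nabla(f-P)\|\lesssim\ell^s\le S/A$ on $Q$. Equivalence of norms on polynomials modulo constants then gives $\int_Q\|\nabla f\|\gtrsim S\ell^{d-1}$, and so $\int_Q\|\nabla\ln(f+\delta)\|\gtrsim\ell^{d-1}$. By \eqref{eq.bv}, the number of split cubes of side $\ell$ is
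\[
O\big(\ell^{-d}a(\ell)^\gamma+\ell^{1-d}\ln(1/\delta)\big).
\]

Let $h_1=h^{(1+\gamma)/2}$, so that $a(h_1)=1$. For $\ell\ge h_1$ there are at most $h_1^{-d}$ cubes of side $\ell$ in all. On $[h,h_1]$, the power function $\ell^{-d}a(\ell)^\gamma$ is bounded by its larger endpoint value, $h^{s\gamma-d}\vee h_1^{-d}\le h^{-D}$. So the partition has $O(h^{-D}\ln^2(1/h))$ cubes. Taking $h^{s(1+\gamma)+D}\asymp1/n$ in \eqref{eq.cover} finishes the proof.

\subsection{Proof of Lemma~\ref{lem.rank}}

By splitting the sample, we may assume that we have four independent empirical measures $\mathbb P_0,\dots,\mathbb P_3$, each based on $n$ observations. Put
\[
\gamma=\frac c2,\qquad\beta=\frac s{2s+d},\qquad\tilde n=\frac n{\ln n},\qquad h=\tilde n^{-1/(2s+d-2)},\qquad\delta=h^s .
\]
A bar denotes the average over a cube $Q$, whose side is $\ell$. Since $f\ge0$ has bounded Hessian, $\|\nabla f\|^2\lesssim f$, and so $\sup_Qf\lesssim\inf_Qf+\ell^2$. The bound \eqref{eq.sublevel} implies the same bound with $c=2$, which gives $\overline{(f+\delta)^{-1}}\lessapprox\ell^{-2}$. This average is also at most $1/\inf_Q(f+\delta)$. These facts, and \eqref{eq.sublevel} with $\ell=1$, yield for each fixed $t\ge0$
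\begin{equation}\label{eq.weights}
\sup_Qf\cdot\overline{(f+\delta)^{-1}}\lessapprox1,\qquad\int(f+\delta)^{-t}\lessapprox1+\delta^{\gamma-t}.
\end{equation}

\emph{The pilot.} Let $\Pi_\ell$ be the $L^2$ projection onto piecewise polynomials of degree at most $r$ on the dyadic grid of side $\ell$. Its kernel is $O(\ell^{-d})$ and vanishes unless both arguments lie in the same cell. Apply Bernstein's inequality to each coefficient. With probability at least $1-n^{-2}$, for all $x$ and all dyadic $\ell\in[h,1]$,
\[
|\Pi_\ell\mathbb P_0(x)-f(x)|\lesssim\ell^s+\sqrt{\frac{f(x)+\ell^2}{\tilde n\ell^d}}+\frac1{\tilde n\ell^d}.
\]
Since $1/(\tilde n\ell^d)\le\ell^{2s-2}$, this simplifies to
\begin{equation}\label{eq.band}
|\Pi_\ell\mathbb P_0(x)-f(x)|\le C_1\Big(\ell^s+\sqrt{f(x)/(\tilde n\ell^d)}\Big).
\end{equation}
We truncate the final estimate to the bounded range of $H$ on $\cF(L)$. The exceptional event is then negligible, and we condition on a first sample satisfying \eqref{eq.band}.

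Fix a dense sequence in $\cF(L)$. Let $\tilde f$ be its first member that satisfies \eqref{eq.band} in place of $f$, with constant $2C_1$. Such a member exists on our event; if there is none, put $\tilde f=1$. Then $|f-\tilde f|\lesssim\ell^s+((f+\tilde f)/(\tilde n\ell^d))^{1/2}$ for every such $\ell$.

Set $g=\tilde f+\delta$ and $u=f-g$. The choice $\ell\asymp h$ gives $|f-\tilde f|\lesssim\delta+((f+\tilde f)\delta)^{1/2}$, and hence the first relation below. The choice $\ell\asymp h\vee(g(x)/\tilde n)^{1/(2s+d)}$ gives the second:
\begin{equation}\label{eq.pilot}
g\asymp f+\delta,\qquad|u|\lesssim\delta+(g/\tilde n)^\beta,\qquad[u]_s\le2L .
\end{equation}

\emph{The expansion.} Let $J=2$ if $c\le3$, and $J=3$ otherwise. Then $J-1\le\gamma\le J$. Since $u/g\in[-1,C]$ and $\int u=-\delta$,
\[
-H(f)=\int f\ln g-\delta+\sum_{p=2}^J\frac{(-1)^p}{p(p-1)}\int\frac{u^p}{g^{p-1}}+O\Big(\int\frac{|u|^{J+1}}{g^J}\Big).
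\]
By \eqref{eq.weights}, \eqref{eq.pilot} and $(\delta/\tilde n)^\beta\le(h^2/\tilde n)^\beta=\delta$, the remainder is $\lessapprox\delta^{1+\gamma}+n^{-(J+1)\beta}$. Here $\delta^{1+\gamma}\approx n^{-\rho_c}$. If $J=3$ or $d\le4s$, then $(J+1)\beta\ge\rho_*$. Otherwise $2s+d>12$, and $3\beta\ge\rho_3\ge\rho_c$. So the remainder is within the claimed bound.

The sample mean $\int\ln g\,d\mathbb P_1$ estimates $\int f\ln g$ with error $\lessapprox n^{-1/2}$. It remains to estimate $\int wu^p$, where $w=g^{1-p}$ and $2\le p\le J$, with error $\lessapprox n^{-\rho_*}$. Note that $\int w\lessapprox1$ by \eqref{eq.weights}.

\emph{The higher-order terms.} Take a dyadic grid with $N=\ell^{-d}$ cells, where $N^{p-1}\asymp n^{p-2\rho_*}$. Then $N\gtrsim n$, and so $\ell\lesssim h$. Define the multilinear form
\[
B(\mu_1,\dots,\mu_p)=p\int w\prod_{i<p}\Pi_\ell\mu_i\,d\mu_p-(p-1)\int w\prod_{i\le p}\Pi_\ell\mu_i ,
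\]
and use the estimator $B(\mathbb P_1-g,\dots,\mathbb P_p-g)$. Its mean is $B(u,\dots,u)$.

Write $v=\Pi_\ell u$, so that $|u-v|\lesssim\ell^s$. The definition of $\rho_*$ gives $(2-2\rho_*)s/d\ge\rho_*/2$. For $p=2$, the absolute bias is therefore
\[
\int w(u-v)^2\lessapprox n^{-2(2-2\rho_*)s/d}\le n^{-\rho_*}.
\]
For $p=3$, it is
\[
\Big|\int w(u-v)^2(u+2v)\Big|\lessapprox n^{-\beta}n^{-(3-2\rho_*)s/d}\le n^{-2\beta-\rho_*/2}\le n^{-\rho_*}.
\]

For the variance, write $\mathbb P_i-g=u+(\mathbb P_i-f)$ and expand. For a nonempty $S\subset\{1,\dots,p\}$, let $B_S(x_S)$ be the value of $B$ with a point mass at $x_i$ in each position $i\in S$ and with $u$ elsewhere. By independence, the variance is at most
\[
\sum_Sn^{-|S|}\int B_S^2\prod_{i\in S}f(x_i)\,dx_S .
\]
The kernel $B_S$ vanishes unless all its arguments lie in one cell $Q$. Let $j=|S|$ and $g_Q=\sup_Qg$. Since $|u|\lesssim g$, on that cell
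\[
|B_S|\lesssim N^{j-1}g_Q^{p-j}\big(\bar w+w(x_p)\mathbf 1(p\in S)\big).
\]
Using $\int_Qf\lesssim g_Q/N$, $g_Q\lesssim1$ and $N\gtrsim n$, we bound the variance by a constant times
\[
\frac{N^{p-1}}{n^p}\sum_Qg_Q^{p-1}\int_Qf\,(w^2+\bar w^2).
\]
By Cauchy--Schwarz, $\bar w^2\le\overline{g^{-1}}\cdot\overline{g^{3-2p}}$. So by \eqref{eq.weights}, the last integral is $\lessapprox\int_Qg^{3-2p}$.

Finally, $g_Q^{p-1}g^{3-2p}\lesssim w$ on $Q$. For $p=2$ this is clear. For $p=3$ it follows from $g_Q^2\lesssim g^2+\ell^4\lesssim g$, because $\ell^4\lesssim h^4\le\delta$ when $s<4$. Hence the variance is $\lessapprox n^{-2\rho_*}\int w\lessapprox n^{-2\rho_*}$, as required.

\section{Proof of lemmas}\label{app.lemmas}

\subsection{Proof of Lemma~\ref{lem.oned}}

Rearrangement arguments of this kind are classical in approximation theory \cite{Ko}. If $u(t)<0$ for some $t$, then $u(\cdot+t)-u(t)$ has a larger integral. So $u\ge0$, $u'(0)=0$ and $u''(0)\ge0$. Passing to the even part preserves maximality and the value $u''(0)$, so we assume that $u$ is even.

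Integration by parts gives $\int u-u(0)=\pm\int_0^1u^{(r)}B_r/r!$, where $B_r$ is the Bernoulli polynomial. For a suitable sign, $b=\pm B_r$ is strictly decreasing on $[0,\frac12]$ if $r$ is even, and positive on $(0,\frac12)$ if $r$ is odd. Also $b(1-t)=(-1)^rb(t)$ and $\int_0^1b=0$. Every continuous periodic function of mean zero is the $r$-th derivative of a periodic function. Hence one of $w=\pm u^{(r)}$ maximizes $\int_0^1wb$ among all periodic $w$ with $[w]_\alpha\le1$.

If $r$ is even, then $w$ is even. Replace $w$ on $[0,\frac12]$ by its decreasing rearrangement and extend evenly. This does not increase the modulus of continuity, and it strictly increases $\int wb$ unless $w$ is unchanged. So $w$ is monotone on $[0,\frac12]$.

If $r$ is odd, then $w$ is odd about $0$ and about $\frac12$. For $x,y\in[0,\frac12]$, concavity gives
\[
|w(x)|+|w(y)|\le\tfrac12\big((2x)^\alpha+(2y)^\alpha\big)\le(x+y)^\alpha,
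\]
and likewise $|w(x)|+|w(y)|\le(1-x-y)^\alpha$. So the odd periodic extension of $|w|$ from $[0,\frac12]$ is admissible. Maximality forces $w\ge0$ on $[0,\frac12]$.

We now descend through the derivatives on $[0,\frac12]$. If a derivative of even order is monotone, the preceding one is convex or concave and vanishes at both endpoints, so it has constant sign. If a derivative has constant sign, the preceding one is monotone. Thus $u''$ is monotone on $[0,\frac12]$. It has mean zero there, and it is not identically zero because $\kappa>0$. Hence $u''(0)\ne0$.

\subsection{Proof of Lemma~\ref{lem.cut}}

Write $|x|=\dist(x,\mathbb Z^d)$. Fix a smooth $\chi_0:\bR\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
\[
\chi(x)=\chi_0\big(\epsilon\ln(\epsilon/|x|)\big).
\]
Then $\chi=0$ near the lattice, $\chi=1$ for $|x|\ge\epsilon$, and $\|D^j\chi\|\lesssim\epsilon|x|^{-j}$ for $1\le j\le r+1$. Define $F_\epsilon=\chi F+(1-\chi)P$ on $[-\frac12,\frac12]^d$ and extend periodically. Only the bound on the seminorm needs proof.

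With $W=D^rF-D^rF(0)$, we have $D^rF_\epsilon=D^rF(0)+\chi W+E$. The error $E$ consists of $(1-\chi)(D^rP-D^rP(0))$ and the Leibniz terms $D^j\chi\otimes D^{r-j}(F-P)$ with $j\ge1$. It is supported in $\{|x|\le\epsilon\}$. Taylor's formula gives $\|D^j(F-P)\|\lesssim|x|^{s-j}$ there, for $j\le r$. So
\[
\|E\|\lesssim\eta|x|^\alpha,\qquad\|DE\|\lesssim\eta|x|^{\alpha-1},
\]
where $\eta=\epsilon$ if $\deg P\le r$, and $\eta=\epsilon^{1-\alpha}$ otherwise. Use the second bound when $\|x-y\|\le|x|/2$, and the first otherwise. This gives $[E]_\alpha\lesssim\eta\to0$.

For $0<|y|\le|x|$,
\[
\|\chi W(x)-\chi W(y)\|\le\|W(x)-W(y)\|+C\epsilon\ln\frac{|x|}{|y|}\cdot[F]_s|y|^\alpha\le(1+C\epsilon/\alpha)[F]_s\|x-y\|^\alpha,
\]
because $\ln(1+t)\le t^\alpha/\alpha$. The lemma follows.

\subsection{Proof of Lemma~\ref{lem.fourier}}

On a torus of any dimension, $|\hat v(k)|\le2[v]_t(2\pi\|k\|)^{-t}$ for $k\ne0$. To see this, differentiate $\lceil t\rceil-1$ times along $k/\|k\|$ and compare the result with its translate by $k/(2\|k\|^2)$.

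We use a truncated ANOVA decomposition. Let $E_i$ average over the $i$-th coordinate, and let $\Delta_S=\prod_{i\in S}(I-E_i)$. Expand $\prod_i(E_i+(I-E_i))$, and group the terms with at least $q$ factors $I-E_i$ according to the first $q$ such indices. This gives
\[
f=\sum_{|S|\le q}\Delta_SA_Sf,
\]
where $A_S$ averages over some coordinates outside $S$, and over all of them when $|S|<q$.

As a function of $x_S$, the term indexed by $S$ contains only frequencies $k_S$ with no zero entry. Hence $f-T$ is obtained by keeping, in each term, the frequencies with $\|k_S\|^2\ge q$.

All these operations commute with a partial derivative $\partial^\beta$, $|\beta|\le M$. Put $t=s-|\beta|\ge q+1$. Then $[\partial^\beta f]_t\le[f]_s$, and averaging or freezing coordinates does not increase this seminorm. So each of the at most $(d+1)^q$ terms of $\partial^\beta(f-T)$ is bounded by
\[
2[f]_s\sum_{k\in\mathbb Z^q,\ \|k\|^2\ge q}(2\pi\|k\|)^{-t}\le C_m[f]_s(2\pi\sqrt q)^{-s}.
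\]

\subsection{Proof of Lemma~\ref{lem.stable}}

We use two published results.
\begin{itemize}
\item \emph{Semicontinuity} \cite[Theorem 0.2(3)]{DK}. Let $P$ be holomorphic, and suppose that $|P|^{-2\tau'}$ is integrable near $0\in\mathbb C^q$. If $0<\tau<\tau'$ and holomorphic functions $G$ converge to $P$ locally uniformly, then $|G|^{-2\tau}\to|P|^{-2\tau}$ in $L^1$ on a neighborhood of $0$.
\item \emph{The Yomdin--Gromov lemma} \cite{Gr,BN}. A $q$-dimensional semialgebraic set $E\subset[-1,1]^q$ is covered by the images of $C$ maps $\phi:(0,1)^q\to E$ with $\|\phi\|_{C^M}\le1$. Here $C$ depends only on $q$, $M$, and the number and degrees of the defining polynomials.
\end{itemize}

The admissible pairs $(T,x_0)$ form a compact set. It therefore suffices to prove both claims near a fixed point $x_0$, uniformly over $F$ in a $C^M$ neighborhood of a fixed $T$. We may assume that $a$ is small.

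Suppose first that $\hat T(me_i)\ne0$ for some $i$. The only frequency of $T$ with $k_i=m$ is $me_i$. So on the line through $x_0$ parallel to $e_i$, $T$ is a nonzero trigonometric polynomial of degree $m$. Hence $\partial_i^jT(x_0)\ne0$ for some $0\le j\le2m$. This persists nearby, and \eqref{eq.vdc} gives the sublevel bound.

Otherwise $T$ has degree at most $m-1$ in each variable. If $m=1$, then $T=\pm1$ and there is nothing to prove, so let $m\ge2$. Pass to the coordinates $t_i=\tan\pi(x_i-x_{0,i})$, and multiply $T$ and $F$ by $\prod_i(1+t_i^2)^{m-1}$. This turns $T$ into a nonzero polynomial $P$ of degree at most $2m-2$ in each variable. Its total degree is less than $M$, which gives the first claim.

\emph{Complex sublevel sets.} For $\tau'<1/(2m-2)$, the function $|P|^{-2\tau'}$ is locally integrable on $\mathbb C^q$. Indeed, factor $P$ in its first variable, with leading coefficient $P_1(z_2,\dots,z_q)$. H\"older's inequality gives $\int_{|z_1|\le1}|P|^{-2\tau'}\lesssim|P_1|^{-2\tau'}$, uniformly in the roots, and we induct on the number of variables.

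Put $\tau=1/(2m-1)$. By semicontinuity and Markov's inequality, there is a small complex ball $U$ about $0$ such that
\begin{equation}\label{eq.complex}
\operatorname{vol}_{2q}\{z\in U:|G(z)|\le a\}\lesssim a^{2\tau}
\end{equation}
uniformly over polynomials $G$ of degree less than $M$ that are sufficiently close to $P$.

\emph{Real sublevel sets.} Let $G$ be such a polynomial, with real coefficients. Let $U'$ be the set of real points of $\frac12U$, and put $E=U'\cap\{|G|\le a\}$ and $\ell=a^{1/M}$. Suppose that $\lambda(E)>0$. The Yomdin--Gromov lemma and the area formula give a map $\phi$ and a point $t_0$ with $|\det D\phi(t_0)|\gtrsim\lambda(E)$.

Let $\psi$ be the Taylor polynomial of $\phi$ at $t_0$ of degree $M-1$. On a cube of side $\ell$ in $(0,1)^q$ with vertex $t_0$, we have $\|\psi-\phi\|\lesssim a$, and hence $|G\circ\psi|\lesssim a$. The polynomial $G\circ\psi$ has bounded degree, so by equivalence of norms the same bound holds on the complex ball $B$ of radius $\ell$ about $t_0$. For small $a$, we also have $\psi(B)\subset U$.

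By B\'ezout's theorem, each point has at most $M^q$ nondegenerate preimages under $\psi$. The bound \eqref{eq.complex}, the area formula and the subharmonicity of $|\det D\psi|^2$ now give
\[
a^{2\tau}\gtrsim\operatorname{vol}_{2q}\psi(B)\ge M^{-q}\int_B|\det D\psi|^2\gtrsim\ell^{2q}\lambda(E)^2 .
\]
Thus $\lambda(E)\lesssim a^{\tau-q/M}$.

\emph{Smooth perturbations.} Cover $U'$ by $O(\ell^{-q})$ cubes of side $\ell$. On each cube, $F$ is within $O(a)$ of one of its Taylor polynomials $G$ of degree $M-1$. This polynomial is close to $P$, because $G-P$ is the corresponding Taylor polynomial of $F-P$. Summing the previous bound over the cubes gives
\[
\lambda\big(U'\cap\{|F|\le a\}\big)\lesssim a^{\tau-2q/M}\le a^{1/(2m)},
\]
since $\frac1{2m-1}-\frac1{4m^2}\ge\frac1{2m}$. This completes the proof.

\end{document}
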